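# Minimax Limits of Orthogonal Learning for Geodesic Treatment Effects: Euclidean Buildings and Phylogenetic Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geodesic causal forests correct the effect loss so that nuisance errors enter at second order. On open books the correction is exact under a margin condition on the conditional Fréchet means. We determine how far this extends among CAT(0) polyhedral complexes without boundary and with connected links. We study randomized trials with bounded outcomes whose conditional means stay in a Euclidean ball. The conditional laws are $s$-Hölder in $p$ covariates, and the effect is $\beta$-Hölder, $\beta\ge s$, in $p_0$ of them. The covariates satisfy a strong density condition that allows gaps in their support. On a Euclidean building, the oracle rate $n^{-\beta/(2\beta+p_0)}$ is attainable for every $s$. Every other complex in the class has a ball on which the minimax rate is, up to logarithms, $n^{-s/(2s+p)}$. This is the rate of fitting the two arms separately, and it applies even to a constant effect. If the Fréchet risks have $\alpha$-Hölder Hessians, $0<\alpha\le1$, the rate becomes $n^{-\beta/(2\beta+p_0)}+n^{-(1+\alpha)s/(2s+p)}$, again up to logarithms. For phylogenetic trees, the transition occurs between four and five leaves. With five or more leaves and bounded outcome densities, a constant effect is estimable at rate $n^{-1/2}$ exactly when $s\ge p/2$. For uniformly distributed covariates we prove a weaker lower bound.

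**Keywords:** double robustness; Euclidean building; Fréchet mean; minimax lower bound; phylogenetic tree space.

## 1 Introduction

A treatment effect is often simpler than the two outcome regressions that define it. For Euclidean outcomes, randomization lets the analyst exploit this fully. Regression of an inverse-probability-weighted or doubly robust pseudo-outcome attains the rate governed by the effect, however rough the regressions are (Kennedy, 2023). We call this the oracle rate. For a constant effect it is $n^{-1/2}$.

For outcomes in a metric space, Kurisu et al. (2024) describe an effect by the geodesic between two Fréchet means. Zhou (2026) studies the conditional version and introduces the geodesic causal forest. Its corrected loss leaves a bias of order $r^2$ in a randomized trial, where $r$ is the error of the fitted risk functions. The guarantee rests on a second-order expansion, Assumption 5.1 of that paper. Its nonsmooth example is the open book, which covers phylogenetic trees with four leaves. There a margin condition keeps each mean in a fixed stratum, and the expansion is exact. Two questions follow. Does a margin suffice on other polyhedral spaces, such as trees with more leaves? Where a remainder of order $r^2$ is available, can another estimator improve on it?

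Existing lower bounds do not settle these questions. For scalar conditional effects, the minimax rates of Kennedy et al. (2024), Hou and Li (2026), and Liu and Neykov (2026) concern unknown propensity scores. Balakrishnan et al. (2023) and Jin and Syrgkanis (2025) prove that first-order corrections are optimal when nothing is known about the nuisance functions beyond the accuracy of their fits. Under Hölder conditions, by contrast, higher-order corrections improve the rate for smooth functionals and lower the root-$n$ threshold from $s=p/2$ to $s=p/4$ (Birgé and Massart, 1995; Robins et al., 2009).

On the geometric side, squared distance in tree space is known to have a piecewise form inside an orthant (Owen and Provan, 2011; Miller et al., 2015). This affects central limit theorems (Barden et al., 2018) and the locus of weighted means (Nye et al., 2017). We show that it also governs the minimax rate for treatment effects. Write $r_n=n^{-s/(2s+p)}$ for the nuisance rate. In the randomized model of Section 3, we obtain four results.

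- Among the complexes of Assumption 2.2, a margin suffices exactly on Euclidean buildings. On every other complex there is a flat region where no estimator improves on $r_n$ by more than a logarithmic factor.
- If the risks have $\alpha$-Hölder Hessians, the minimax nuisance term on that region is $r_n^{1+\alpha}$ up to logarithms. A one-step correction attains it.
- For trees with at least five leaves and bounded outcome densities, the nuisance term is $r_n^2$ up to logarithms. No correction of higher order improves its exponent, although the smoothness class is known.
- These sharp exponents use covariate laws with disconnected supports. For uniform covariates we prove a weaker bound, which still excludes the rate $n^{-1/2}$ at every smoothness level when the Hessians are unrestricted.

The geometric alternative rests on the characterization of buildings by Charney and Lytchak (2001). The lower bound uses moment matching, as developed for nonsmooth functionals by Lepski et al. (1999) and Cai and Low (2011). Rates that are powers of a nuisance rate appear in Nemirovski (2000) and Koltchinskii and Zhilova (2021), where the functional is chosen adversarially from a smoothness class. Here the geometry fixes the functional, and the main step is to construct an outcome law that makes the Fréchet mean oscillate in a prescribed way.

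## 2 Polyhedral outcome spaces and a motivating example

Let $(\mathcal M,d)$ be a separable Hadamard space and put $\ell_u(y)=d^2(u,y)/2$. The risk $u\mapsto\int\ell_u\,dP$ of a law with bounded support is strongly convex along geodesics. Its unique minimizer is the Fréchet mean (Sturm, 2003).

### 2.1 Motivating example: Three trees with five leaves

Let $\mathbb T_N$ be the space of unrooted trees with $N$ labeled leaves, with the interior edge lengths as coordinates (Billera et al., 2001). The space $\mathbb T_4$ is a tripod, and $\mathbb T_5$ is the cone over the Petersen graph with edges of length $\pi/2$.

Three consecutive quadrants of $\mathbb T_5$ form a planar sector, with polar angle $-\pi/4\le\varphi\le5\pi/4$ and its intrinsic metric. In Cartesian coordinates, let $P_t$ give mass $1/2$ to $(-1,0)$ and masses $(1\pm t)/4$ to $(3,\pm1)$. From a point near $(1,0)$, the geodesic to $(-1,0)$ is straight if $\varphi\ge0$ and bends at the origin if $\varphi<0$.

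For small $t\ge0$, the Fréchet mean of $P_t$ is therefore the Euclidean mean. For small $t<0$, it solves $2u+u/|u|=(3,t)$. Hence

$$
m(P_t)=\begin{cases}(1,t/2),&t\ge0,\\ (1,t/3)+O(t^2),&t<0.\end{cases}
$$

The mean has a kink in the middle of a quadrant.

Suppose that the fitted treated law is $P_t$ with small $t>0$, that the true one is $P_{-t}$, and that the contamination size is at most $t/4$. All contaminated means then remain in the linear regime. The corrected loss of Zhou (2026) therefore extrapolates, in expectation, to the treated mean $(1,-t/2)$. Its bias is $t/6+O(t^2)$, while the two laws are at total variation distance $t/2$. Section 5 shows that no other estimator avoids this difficulty.

### 2.2 Flat regions, buildings, and reflex wedges

Our margin condition keeps the means in a region where the space is exactly Euclidean.

**Assumption 2.1.** For some $o\in\mathcal M$ and $\kappa>0$, the ball $\overline B(o,3\kappa)$ is isometric to a ball of radius $3\kappa$ in $\mathbb R^D$, with $o$ as its center.

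We use Euclidean coordinates on this ball and write $K=\overline B(o,\kappa)$ and $U=B(o,2\kappa)$. Means will lie in $K$. Outcomes will lie in $\overline B(o,R)$ for a fixed $R>3\kappa$.

**Assumption 2.2.** $\mathcal M$ is a CAT(0) piecewise Euclidean complex of dimension $D\ge2$ with finitely many shapes of cells. Every cell lies in a $D$-cell, every $(D-1)$-cell lies in at least two $D$-cells, and all links of dimension at least one are connected.

The link of a cell is the space of unit directions orthogonal to it. Charney and Lytchak (2001, first theorem of the introduction) prove that such a complex is isometric to a metric Euclidean building if all its one-dimensional links have diameter $\pi$.

A metric Euclidean building, or *building* for short, is a product of irreducible Euclidean buildings, cones over spherical buildings, trees without endpoints, and Euclidean spaces. Open books and $\mathbb T_4$ are examples. The only property we use is that any two points of a $D$-dimensional building lie in an isometric copy of $\mathbb R^D$, called an apartment.

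The obstruction is a sector whose angle exceeds $\pi$. For $\varphi_-<0<\varphi_+$, give the sector $S=\{(\rho,\varphi):0\le\rho<\bar\rho,\ \varphi_-<\varphi<\pi+\varphi_+\}$ the cone metric

$$
d^2\{(\rho,\varphi),(\rho',\varphi')\}=\rho^2+\rho'^2-2\rho\rho'\cos\min(|\varphi-\varphi'|,\pi).\tag{2.1}
$$

A *reflex wedge* is a product $S\times Z$, where $Z$ is a neighborhood of zero in $\mathbb R^{D-2}$.

**Assumption 2.3.** $\mathcal M$ contains an isometric copy of a reflex wedge that includes $\overline B(o,3\kappa)$. In its coordinates $(\rho,\varphi,z)$, we have $o=(\rho_0,0,0)$ with $3\kappa\le\rho_0<R$.

The inequality $\rho_0<R$ allows outcomes to lie beyond the edge of the wedge.

**Proposition 2.4.**

*(a) If $\mathcal M$ is a $D$-dimensional building and Assumption 2.1 holds, there is a continuous map $\xi:\mathcal M\to\mathbb R^D$ with $d(u,y)=|u-\xi(y)|$ for all $u\in U$ and $y\in\mathcal M$.*

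*(b) If $\mathcal M$ satisfies Assumption 2.2 and is not a building, then for every $R>0$ there are $o$ and $\kappa$ satisfying Assumptions 2.1 and 2.3.*

The map $\xi$ extends the folding of open books in Hotz et al. (2013). A Fréchet mean that lies in $U$ equals the ordinary mean of $\xi(Y)$. On a building, the corrected loss therefore reduces to the Euclidean doubly robust loss whenever the true, fitted, and contaminated means lie in $U$. Section S.1 of the Supplement proves the proposition.

## 3 Conditional geodesic treatment effects in a flat region

### 3.1 Causal target and transport

We observe $n$ independent copies of $O=(X,A,Y)$, where $X\in[-1,1]^p$, $A\in\{0,1\}$, and $Y=Y(A)$. Let $P_a(\cdot\mid x)$ be the conditional law of $Y(a)$, with risk $Q_a(u,x)$ and Fréchet mean $m_a(x)$.

For means in $K$, geodesic transport is the translation $F_o(u,v)=o+v-u$. The aligned effect is $o+\tau(x)$, where

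$$
\tau(x)=m_1(x)-m_0(x).
$$

With effect set $\overline B(o,2\kappa)$, the transport condition of Zhou (2026) holds with Lipschitz constants one, and its entropy condition also holds. Our target is $\tau(0)$.

### 3.2 Statistical model

Call a real function $g$ on a cube *$(s,L)$-smooth* if, for every $x$, there is a polynomial $T_x$ of degree less than $s$ with $|g(x')-T_x(x')|\le L\|x'-x\|_\infty^s$ for all $x'$. Fix $0<s\le\beta$, $L>0$, $C_X\ge8^p$, and a known set $\mathcal I$ of $p_0$ coordinates. The case $p_0=0$ describes a constant effect.

**Assumption 3.1.**

1. $A$ is independent of $\{X,Y(0),Y(1)\}$, and $P(A=1)=1/2$.
2. $X$ has a density bounded by $C_X$. For $0<t\le1$ and every $x$ in its support, $P(\|X-x\|_\infty\le t)\ge t^p/C_X$. Also $P(\|X_{\mathcal I}\|_\infty\le t)\ge t^{p_0}/C_X$.
3. For every $x\in[-1,1]^p$ and $a=0,1$, the law $P_a(\cdot\mid x)$ is supported in $\overline B(o,R)$, and $m_a(x)\in K$.
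4. The function $x\mapsto\int g\,dP_a(\cdot\mid x)$ is $(s,L)$-smooth for every measurable $g$ with $|g|\le1$.
5. $\tau$ depends only on $x_{\mathcal I}$, and its coordinates are $(\beta,L)$-smooth.

Condition 2 is a version of the strong density assumption of Audibert and Tsybakov (2007). It does not require a connected support.

Let $\mathcal P_0$ be the class defined by Assumption 3.1. For $0<\alpha\le1$ and a fixed $L_H>0$, let $\mathcal P_\alpha$ be the subclass in which each risk is twice differentiable on $U$, with

$$
\|\nabla^2Q_a(u,x)-\nabla^2Q_a(v,x)\|\le L_H|u-v|^\alpha,\qquad u,v\in U.\tag{3.1}
$$

The minimax risk, the oracle rate, and the nuisance rate are

$$
\mathcal R_n(\mathcal P)=\inf_{\widehat\tau}\sup_{P\in\mathcal P}\mathrm E|\widehat\tau-\tau(0)|,\qquad \omega_n=n^{-\beta/(2\beta+p_0)},\qquad r_n=n^{-s/(2s+p)}.
$$

Constants $c,C>0$ may depend on the geometry and the model parameters, but not on $n$. All bounds are for sufficiently large $n$.

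## 4 Orthogonal estimation

We use a coordinate form of the one-step correction, with local polynomial weights in place of forest weights. By Lemma S1, the gradient $\nabla\ell_u(y)$ exists and is Lipschitz in $u\in U$.

Divide the data into three samples of size $\lfloor n/3\rfloor$. For $j=1,2$, let $W_i^{(j)}(x)$ be the weights of Lemma S2 in sample $j$, with degree $\lceil s\rceil-1$ and bandwidth $n^{-1/(2s+p)}$. Put

$$
\widetilde g_a^{(j)}(u,x)=2\sum_iW_i^{(j)}(x)\,\mathbf 1(A_i=a)\,\nabla\ell_u(Y_i).
$$

Let $\widetilde m_a(x)$ be a measurable minimizer of $|\widetilde g_a^{(1)}(\cdot,x)|$ over $K$. Form the matrix of forward difference quotients of $\widetilde g_a^{(2)}(\cdot,x)$ at $\widetilde m_a(x)$, with step $\kappa r_n/2$ in each coordinate. Let $\widetilde H_a(x)$ be its Frobenius projection onto $\{H=H^\top:H\succeq I\}$. The corrected observation is

$$
\phi(O)=\widetilde m_1(X)-\widetilde m_0(X)-2(2A-1)\,\widetilde H_A(X)^{-1}\nabla\ell_{\widetilde m_A(X)}(Y).\tag{4.1}
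$$

The estimator $\widehat\tau$ is the weighted sum of the $\phi(O_i)$ in the third sample. Its weights are those of Lemma S2 for $X_{\mathcal I}$ at zero, with degree $\lceil\beta\rceil-1$ and bandwidth $n^{-1/(2\beta+p_0)}$. For $p_0=0$, it is the sample average. On a building we may replace (4.1) by $2(2A-1)\{\xi(Y)-o\}$, and we call the resulting estimator $\widehat\tau_\xi$.

## 5 Statistical theory

### 5.1 Convergence rates

**Theorem 5.1.** *Under Assumption 2.1, for $0\le\alpha\le1$,*

$$
\sup_{P\in\mathcal P_\alpha}\mathrm E|\widehat\tau-\tau(0)|\le C(\omega_n+r_n^{1+\alpha}).
$$

*If $\mathcal M$ is a $D$-dimensional building, then $\mathrm E|\widehat\tau_\xi-\tau(0)|\le C\omega_n$ uniformly over $\mathcal P_0$, even without condition 4 of Assumption 3.1.*

The term $r_n^{1+\alpha}$ is the product of the errors in the fitted mean and the fitted Hessian. Section S.2 gives the proof.

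### 5.2 Minimax lower bounds

**Theorem 5.2.** *Let $0\le\alpha\le1$. Under Assumption 2.1, $\mathcal R_n(\mathcal P_\alpha)\ge c\,\omega_n$. If Assumption 2.3 also holds, then*

$$
\mathcal R_n(\mathcal P_\alpha)\ge c\,r_n^{1+\alpha}(\log n)^{-3-2s}.\tag{5.1}
$$

*For each $n$, the bound (5.1) holds on a subclass with a single covariate law, in which the effect is constant and all conditional laws are within total variation distance $Cr_n$ of one known pair of laws.*

The last statement means that nuisance fits of accuracy $r_n$ can be supplied at no cost. For $\alpha=0$, a remainder of order $r_n^2$ is still impossible. The two hypotheses in the proof are $m_1\equiv m_0$ and a constant nonzero difference. The bound therefore also applies to the magnitude $d\{m_0(0),m_1(0)\}$, which does not depend on the choice of transport.

The construction places a thin band of outcomes beyond the edge of the wedge. As the mean moves sideways, the geodesics to these outcomes straighten one after another, and each changes the Hessian of the risk. An oscillating density on the band makes the mean oscillate as a function of the remaining part of the law. We arrange that, along one analytic family of laws, the effect vanishes at the even points of a grid and takes a fixed nonzero value at the odd points. Binomial priors on the even and odd points then have matching moments. Section S.3 gives the proof.

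Proposition 2.4 and the two theorems yield the classification.

**Corollary 5.3.** *Let $\mathcal M$ satisfy Assumption 2.2.*

*(a) If $\mathcal M$ is a building, then $\mathcal R_n(\mathcal P_\alpha)\asymp\omega_n$ for every ball satisfying Assumption 2.1 and every $0\le\alpha\le1$.*

*(b) Otherwise, for every $R>0$ there is a ball satisfying Assumption 2.1 on which, for every $0\le\alpha\le1$,*

$$
c\{\omega_n+r_n^{1+\alpha}(\log n)^{-3-2s}\}\le\mathcal R_n(\mathcal P_\alpha)\le C(\omega_n+r_n^{1+\alpha}).\tag{5.2}
$$

For $\alpha=0$, the exponent in (5.2) is that of estimating a single conditional mean. Knowing that the effect is smooth, sparse, or constant gains at most a logarithmic factor.

### 5.3 Uniform covariates

As in the lower bounds of Audibert and Tsybakov (2007) and Kennedy et al. (2024), the covariate law used for (5.1) vanishes between small cells. The separation between buildings and other complexes persists without these gaps.

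**Theorem 5.4.** *Suppose that Assumptions 2.1 and 2.3 hold and $0\le\alpha\le1$. On the subclass of $\mathcal P_\alpha$ with uniform covariates and a constant effect, the minimax risk is at least $c\,n^{-2(1+\alpha)s/(4s+p)}$.*

For $\alpha=0$, this exponent is below $1/2$ for every $s$.

## 6 Treatment effects on phylogenetic trees

Let $o\in\mathbb T_N$ be any fully resolved tree. Take $3\kappa$ smaller than its shortest interior edge, and take $R$ larger than its distance from the star tree. Densities refer to Lebesgue measure on the maximal orthants. Let $\mathcal P_{\rm dens}\subset\mathcal P_0$ be the subclass whose conditional laws have densities bounded by a fixed $\bar f\ge2/\mathrm{vol}(K)$.

**Theorem 6.1.** *For $N=4$, $\mathcal R_n(\mathcal P_\alpha)\asymp\omega_n$ for every $0\le\alpha\le1$. For each $N\ge5$, the bounds (5.2) hold, and*

$$
c\{\omega_n+r_n^2(\log n)^{-3-2s}\}\le\mathcal R_n(\mathcal P_{\rm dens})\le C(\omega_n+r_n^2).
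$$

*In particular, for $N\ge5$ the oracle rate is attainable over $\mathcal P_{\rm dens}$ if and only if $2s/(2s+p)\ge\beta/(2\beta+p_0)$. For a constant effect, this condition is $s\ge p/2$.*

The analysis of Zhou (2026) gives the oracle rate when the neighborhoods localize and the squared nuisance error is no larger than that rate. Over $\mathcal P_{\rm dens}$, the corresponding requirement $r_n^2\lesssim\omega_n$ is necessary for every estimator. The faster nuisance term $n^{-4s/(4s+p)}$, familiar from smooth functionals, cannot be attained when $r_n^2$ dominates. Section S.4 gives the proof.

## 7 Discussion

The risk near a Fréchet mean depends on the geometry along every geodesic to the data. A margin condition controls only the geometry near the mean. It suffices on a building because each outcome shares an apartment with the flat region. On the other complexes of Assumption 2.2, some geodesics bend around a face of codimension two, and the distribution of the outcomes behind that face determines the nuisance rate.

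Some questions remain open. We have not determined the logarithmic factor in (5.2), or the exact exponent for uniform covariates. The upper bounds use local polynomials with known smoothness and a known set $\mathcal I$, so they give no guarantee for greedily grown forests. Disconnected links also fall outside the classification. For two planes joined at a point, squared distances on a flat ball are smooth but not all quadratic, and neither part of Proposition 2.4 applies.

---

# SUPPLEMENTARY MATERIAL

## S.1 Geometric preliminaries

**Lemma S1.** *Under Assumption 2.1, for $y\in\overline B(o,R)$ the function $u\mapsto\ell_u(y)$ is differentiable on $U$. Its gradient is bounded by $R+2\kappa$ and is Lipschitz with constant $\Lambda=(R+2\kappa)/\kappa$. Moreover,*

$$
\langle\nabla\ell_u(y)-\nabla\ell_v(y),u-v\rangle\ge|u-v|^2,\qquad u,v\in U.
$$

*Proof.* The case $y\in\overline B(o,3\kappa)$ is Euclidean. Otherwise fix $u\in U$ and put $t=d(u,y)>\kappa$. Let $v$ be the point at distance $\kappa$ from $u$ on the geodesic to $y$, so that $v$ lies in the flat ball. For $u'\in U$, the triangle and Cauchy–Schwarz inequalities give

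$$
d^2(u',y)\le(|u'-v|+t-\kappa)^2\le(t/\kappa)|u'-v|^2+t(t-\kappa),
$$

with equality at $u'=u$. Hence $\Lambda|u|^2/2-\ell_u(y)$ has a supporting affine function at every point of $U$ and is convex. The CAT(0) inequality makes $\ell_u(y)-|u|^2/2$ convex as well.

Mollifications of $u\mapsto\ell_u(y)$ therefore have Hessians between $I$ and $\Lambda I$. Passing to the limit gives differentiability, the Lipschitz bound, and the displayed inequality. Finally, $|\nabla\ell_u(y)|\le d(u,y)$. ∎

*Proof of Proposition 2.4.* (a) Let $E$ be an apartment containing $o$ and $y$. The set $E\cap\overline B(o,3\kappa)$ is a Euclidean ball of radius $3\kappa$, and so is isometric to $\overline B(o,3\kappa)$. A compact metric space is not isometric to a proper subset of itself, so $\overline B(o,3\kappa)\subset E$.

Extend the coordinates on the ball isometrically to $E$, and let $\xi(y)$ be the coordinate vector of $y$. It is determined by the values $d^2(u,y)$ at $D+1$ affinely independent points of $U$. It is therefore well defined and continuous.

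(b) By the theorem of Charney and Lytchak, some $(D-2)$-cell has a link $G$ whose diameter is not $\pi$. This link is a connected metric graph with all degrees at least two and no cycle shorter than $2\pi$. It contains a non-backtracking path of length $\pi$, which is minimizing. Its diameter thus exceeds $\pi$, and it contains a minimizing path of length greater than $\pi$. Parametrize this path by $[\varphi_-,\pi+\varphi_+]$ with $\varphi_-<0<\varphi_+$, so that zero corresponds to an interior point of an edge.

A neighborhood of an interior point of the cell is isometric to a neighborhood of the origin in $\mathrm{Cone}(G)\times\mathbb R^{D-2}$ (Bridson and Haefliger, 1999, Chapter I.7). The cone over the path has the metric (2.1), so a reflex wedge with small $\bar\rho$ and $Z$ embeds in $\mathcal M$. For $0<\rho_0<\min(\bar\rho,R)$, the point $o=(\rho_0,0,0)$ is interior to a $D$-cell. Any sufficiently small $\kappa$ completes the construction. ∎

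## S.2 Proofs of the upper bounds

The next lemma is the standard construction of local polynomial weights.

**Lemma S2.** *Let $Z_1,\dots,Z_N$ be independent copies of $Z\in\mathbb R^q$. Suppose that $Z$ has density at most $C'$ and that $P(\|Z-x\|_\infty\le h)\ge h^q/C'$. For a fixed degree, there are weights $W_i$, depending only on the $Z_i$ and vanishing when $\|Z_i-x\|_\infty>h$, such that*

$$
\sum_i|W_i|\le C,\qquad \sum_iW_i^2\le C/(Nh^q).
$$

*Outside an event of probability at most $C/(Nh^q)$, they satisfy $\sum_iW_iT(Z_i)=T(x)$ for all polynomials $T$ up to that degree. On this event they are zero.*

*Proof.* Let $M_i$ be the vector of monomials in $(Z_i-x)/h$, with the constant first, multiplied by $\mathbf 1(\|Z_i-x\|_\infty\le h)$. Put $\widehat\Gamma=(Nh^q)^{-1}\sum_iM_iM_i^\top$.

The mean of $\widehat\Gamma$ is the Gram matrix of the monomials under a weight function on $[-1,1]^q$ with values in $[0,C']$ and integral at least $1/C'$. These weight functions form a weak-* compact set, and each Gram matrix is positive definite. All their eigenvalues therefore lie in a fixed interval $[2c_*,C_*/2]$ with $c_*>0$.

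By Chebyshev's inequality, the eigenvalues of $\widehat\Gamma$ lie in $[c_*,C_*]$ except with probability $C/(Nh^q)$. When they do, let $W_i$ be the first entry of $(Nh^q)^{-1}\widehat\Gamma^{-1}M_i$. These weights reproduce polynomials. At most $C_*Nh^q$ of them are nonzero, and each is bounded by $C/(Nh^q)$. Otherwise put $W_i=0$. ∎

*Proof of Theorem 5.1.* Fix an arm $a$ and a point $x$ in the support of $X$, and suppress both in the notation. Lemma S2 and condition 4 give, for $|g|\le1$,

$$
\mathrm E\Big|2\sum_iW_i^{(j)}\mathbf 1(A_i=a)g(Y_i)-\int g\,dP_a(\cdot\mid x)\Big|^2\le Cr_n^2.\tag{S1}
$$

We first bound the error of the fitted mean. Outside the exceptional event of Lemma S2, the conditional bias of $\widetilde g^{(1)}(u)$ is at most $Cr_n$, uniformly in $u$. Given the covariates, Lemma S1 and Hoeffding's inequality show that its centered increments are sub-Gaussian with scale $Cr_n|u-v|$. Dudley's entropy bound on the Euclidean ball $K$ then gives $\mathrm E(S_n^2)\le Cr_n^2$, where $S_n=\sup_K|\widetilde g^{(1)}-\nabla Q|$. Since $\nabla Q(m)=0$, Lemma S1 yields

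$$
|\widetilde m-m|\le|\nabla Q(\widetilde m)|\le|\widetilde g^{(1)}(m)|+S_n\le2S_n.
$$

Thus $\mathrm E|\widetilde m-m|^2\le Cr_n^2$.

For the Hessian, put $H=\nabla^2Q(m)$ if $\alpha>0$, and $H=I$ if $\alpha=0$. In both cases $H\succeq I$, and (3.1) or Lemma S1 gives

$$
|\nabla Q(u)-\nabla Q(v)-H(u-v)|\le C\max(|u-m|,|v-m|)^\alpha|u-v|.\tag{S2}
$$

The difference quotients of $\nabla\ell_u(y)$ are bounded by $\Lambda$. Apply (S1) to them conditionally on the first sample, and apply (S2) to their expectations. Projection does not increase the Frobenius distance to $H$, so

$$
\mathrm E\|\widetilde H-H\|^2\le Cr_n^2+C\,\mathrm E(|\widetilde m-m|+r_n)^{2\alpha}\le Cr_n^{2\alpha}.
$$

Given the nuisance samples and $X=x$, the bias of (4.1) is the difference between the two arms of

$$
\widetilde m-m-\widetilde H^{-1}\nabla Q(\widetilde m)=\widetilde H^{-1}\big[(\widetilde H-H)(\widetilde m-m)-\{\nabla Q(\widetilde m)-H(\widetilde m-m)\}\big].
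$$

We have $\|\widetilde H^{-1}\|\le1$. By (S2) and the Cauchy–Schwarz inequality, the expected norm of this bias is at most $Cr_n^{1+\alpha}$, uniformly over the support.

The final weights are independent of the nuisance samples and have a bounded absolute sum. The nuisance contribution to the risk is therefore at most $Cr_n^{1+\alpha}$. Because $\phi$ is bounded, Lemma S2 and condition 5 bound the remaining error by $C\{b^\beta+(nb^{p_0})^{-1/2}\}\le C\omega_n$, where $b=n^{-1/(2\beta+p_0)}$.

On a building, Proposition 2.4 gives $m_a(x)=\int\xi\,dP_a(\cdot\mid x)$. The bounded variable $2(2A-1)\{\xi(Y)-o\}$ then has conditional mean $\tau(X)$, and only the term $C\omega_n$ remains. ∎

## S.3 Proofs of the lower bounds

### S.3.1 Preliminaries and the oracle rate

Fix a smooth even function $\eta$ with $0\le\eta\le1$ that equals one on $[-2,2]$ and vanishes outside $(-3,3)$. We use three elementary facts.

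First, suppose that $\tau(0)$ is constant under each of two priors, with values at distance $\Delta$. Le Cam's argument gives a risk of at least $\Delta(1-\mathrm{TV})/2$, where $\mathrm{TV}$ is the total variation distance between the two laws of the sample.

Second, suppose that, after subtracting a constant, all derivatives of a function of order $0\le l\le\lceil s\rceil$ are bounded by $Cwb^{-l}$. Then the function is

$$
(s,\,Cwb^{-s})\text{-smooth}.\tag{S3}
$$

Taylor's theorem gives this at distances up to $b$. At larger distances, bound the function and its Taylor polynomial separately.

Third, let $N_o$ be the uniform law on $K$. For $v$ near $o$, let $N_v$ have density $1+\gamma\langle v-o,y-o\rangle$ with respect to $N_o$, where $\gamma=(D+2)/\kappa^2$. Its Euclidean mean and its Fréchet mean both equal $v$, and its risk has Hessian $I$ on $U$. We only use values of $v$ for which this density lies in $[1/2,3/2]$.

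For the first claim of Theorem 5.2, take uniform covariates and the pair of laws $(N_o,N_{o+\tau(x)})$. Compare $\tau\equiv0$ with

$$
\tau(x)=c\,b^\beta\prod_{i\in\mathcal I}\eta(x_i/b)\,v_0,
$$

where $b=n^{-1/(2\beta+p_0)}$ and $v_0$ is a unit vector. For small $c$, both models lie in $\mathcal P_\alpha$, by (S3) and $s\le\beta$. The $\chi^2$ divergence of one observation is at most $Cc^2b^{2\beta+p_0}=Cc^2/n$. This proves $\mathcal R_n(\mathcal P_\alpha)\ge c\,\omega_n$.

### S.3.2 Fréchet means in a reflex wedge

Suppose that Assumption 2.3 holds, and rescale the metric so that $\rho_0=1$. On $U$ we have $\rho\ge\kappa$ and $|\varphi|<\pi/2$. We use the Cartesian coordinates $(\rho\cos\varphi,\rho\sin\varphi,z)$ there, and write

$$
e(\varphi)=(\cos\varphi,\sin\varphi,0),\qquad u(t)=(1,t,0).
$$

Choose $\rho_1>0$ and a centered cube $Z_1\subset Z$ so small that $2\rho_1<\bar\rho$ and $(1+2\rho_1)^2+|z|^2\le R^2$ on $Z_1$. Let $\chi$ be the multiple of Lebesgue measure on $[\rho_1,2\rho_1]\times Z_1$ for which $\int\rho'\,\chi(d\rho',dz')=1$.

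For a smooth $f\ge0$ supported near zero, let $\nu_f$ be the image of $\chi(d\rho',dz')f(\psi)\,d\psi$ under the map $(\rho',z',\psi)\mapsto(\rho',\pi+\psi,z')$. Its mass $\lambda$ is proportional to $\int f$. When $\lambda\le1/2$, define

$$
P_{f,v}=(1-\lambda)N_v+\nu_f.
$$

For $u\in U$ and $y=(\rho',\pi+\psi,z')$, formula (2.1) gives

$$
\ell_u(y)=\tfrac12|u|^2+\rho\rho'\cos\{(\varphi-\psi)_+\}-\langle z,z'\rangle+\text{const}.
$$

The middle term has gradient $\rho'e\{\min(\varphi,\psi)\}$. Hence the risk $Q$ of $P_{f,v}$ satisfies

$$
\nabla Q(u)=u-(1-\lambda)v+V_f(\varphi),\qquad V_f(\varphi)=\int e\{\min(\varphi,\psi)\}f(\psi)\,d\psi.\tag{S4}
$$

With $F_f(\varphi)=\int_\varphi^\infty f$, differentiation gives

$$
V_f'=F_f\,e',\qquad \nabla^2Q(u)=I+\rho^{-1}F_f(\varphi)\,e'(\varphi)e'(\varphi)^\top.\tag{S5}
$$

Define

$$
\Phi_f(t)=\frac{u(t)+V_f(\arctan t)}{1-\lambda}.
$$

By (S4) and convexity of the risk,

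$$
P_{f,\Phi_f(t)}\ \text{ has Fréchet mean }\ u(t).\tag{S6}
$$

Let $w>0$ be small and put $f_0(\psi)=c_0w^{\alpha-1}\eta(\psi/w)$. If $0\le f\le2f_0$, then $F_f\le12c_0$ and

$$
|F_f(\varphi)-F_f(\varphi')|\le2c_0w^{\alpha-1}\min(|\varphi-\varphi'|,6w)\le12c_0|\varphi-\varphi'|^\alpha.
$$

Also $|\Phi_f(t)-o|\le C(c_0+|t|)$. We fix $c_0$ sufficiently small. For all small $w$ and all $|t|\le2w$, the law $P_{f,\Phi_f(t)}$ is then well defined and satisfies condition 3. When $\alpha>0$, it satisfies (3.1) by (S5).

The next lemma constructs the oscillation.

**Lemma S3.** *There is $c_1>0$ with the following property. For small $w$ and an integer $k\ge1$, put*

$$
\delta=w/k,\qquad \Delta=c_1c_0w^{1+\alpha}/k^3.
$$

*Let $\Delta_j=0$ for even $j$ and $\Delta_j=\Delta$ for odd $j$. Then there is a smooth $f$ with $0\le f\le2f_0$ and $\int f=\int f_0$ such that*

$$
\Phi_f(j\delta+\Delta_j)=\Phi_{f_0}(j\delta),\qquad j=0,\dots,k.\tag{S7}
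$$

*Moreover, $|\Phi_f^{(l)}(t)|\le C_l\delta^{1-l}$ for $l\ge1$ and $|t|\le2w$, with $C_l$ independent of $w$ and $k$.*

*Proof.* For small $c_1$ we have $\Delta\le\delta/4$. The angles $\varphi_j=\arctan(j\delta+\Delta_j)$ then lie in $[0,5w/4]$ and are at least $\delta/2$ apart.

By (S5), $(1-\lambda)\Phi_{f_0}'(t)$ is a combination of $e'(0)$ and $e'(\arctan t)$ with bounded coefficients. For $|t|\le2w$, its inner product with $e(\varphi_j)$ is $O(w)$. Therefore

$$
(1-\lambda)\{\Phi_{f_0}(j\delta)-\Phi_{f_0}(j\delta+\Delta_j)\}=a_je(\varphi_j)+b_je'(\varphi_j),\tag{S8}
$$

with $|a_j|\le C\Delta w$ and $|b_j|\le C\Delta$. Define

$$
g(\varphi)=\sum_{j=0}^k\{a_j+b_j(\varphi-\varphi_j)\}\,\eta\{12(\varphi-\varphi_j)/\delta\},\qquad f=f_0-g'''-g'.
$$

The summands are nonzero on disjoint intervals inside $[-2w,2w]$. Thus $g(\varphi_j)=a_j$, $g'(\varphi_j)=b_j$, and

$$
|g^{(l)}|\le C_l\Delta w\delta^{-l}=C_lc_1c_0w^{\alpha-1}\delta^{3-l}.
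$$

Since $f_0=c_0w^{\alpha-1}$ on $[-2w,2w]$, a small $c_1$ ensures $0\le f\le2f_0$. Clearly $\int f=\int f_0$, so $f$ and $f_0$ give the same $\lambda$.

We have $F_f=F_{f_0}+g''+g$ and $(ge+g'e')'=(g+g'')e'$. The functions $V_f$ and $V_{f_0}$ agree for $\varphi\le-3w$, so (S5) gives

$$
V_f=V_{f_0}+ge+g'e'.
$$

Evaluating at $\varphi_j$ and using (S8) proves (S7).

Finally, $|f^{(l)}|\le C_lw^{\alpha-1}\delta^{-l}\le C_l\delta^{-1-l}$. Hence $|F_f^{(l)}|\le C_l\delta^{-l}$ for $l\ge0$, and (S5) gives the bounds on $\Phi_f^{(l)}$. ∎

### S.3.3 Proof of the bound (5.1)

*Parameters and covariates.* For a small constant $c_2$, put

$$
k=\lceil2\log_2n\rceil,\qquad w=(nk^p)^{-s/(2s+p)},\qquad M=\lfloor c_2w^{-1/s}/k\rfloor,\qquad h=1/M.
$$

Then $w\to0$ and $M\to\infty$. Take $f$, $\delta$, and $\Delta$ from Lemma S3.

Let $X$ be uniform on $E^p$, where $E=\bigcup_{|i|<M}[ih-h/4,\,ih+h/4]$. The length of $E$ lies in $[1/2,1]$. For $x\in E$ and $0<t\le1$, the length of $E\cap[x-t,x+t]$ is at least $\min(t,h/2)$ and at least $t/2-3h/4$. It is therefore at least $t/8$. Since $0\in E$, condition 2 holds.

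The support consists of $J=(2M-1)^p$ cubes, which we index by $\iota\in\{1-M,\dots,M-1\}^p$. Our choice of parameters gives $J\asymp nw^2$.

*The two priors.* Under hypothesis $\sigma\in\{0,1\}$, draw independent labels $j_\iota\in\{0,\dots,k\}$ with

$$
P(j_\iota=j)=2^{1-k}\binom kj\mathbf 1(j\equiv\sigma\bmod2).
$$

Define

$$
T(x)=\sum_\iota j_\iota\delta\prod_{i=1}^p\eta\{8(x_i/h-\iota_i)\}.
$$

This function takes values in $[0,w]$ and equals $j_\iota\delta$ on cube $\iota$. Set

$$
P_0(\cdot\mid x)=N_{u(T(x))},\qquad P_1(\cdot\mid x)=P_{f,\Phi_f(T(x)+\sigma\Delta)}.
$$

By (S6), the effect is $\tau(x)=(0,\sigma\Delta,0)$ at every $x\in[-1,1]^p$.

To check condition 4, note that derivatives of $T$ of order $l\ge1$ are bounded by $C\delta(k/h)^l$. The chain rule and Lemma S3 give the same bound for $\Phi_f(T+\sigma\Delta)$. This function also stays within $Cw$ of $\Phi_f(0)$. By (S3), its coordinates and those of $u(T)$ are $s$-smooth with constant $Cw(k/h)^s\le Cc_2^s$. The laws are affine in these parameters, with bounded coefficients, so condition 4 holds for small $c_2$.

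Both priors are thus supported in $\mathcal P_\alpha$. All conditional laws are within total variation distance $Cw\le Cr_n$ of the fixed pair $(N_o,P_{f,\Phi_f(0)})$.

*An analytic family.* Let $q_t$ be the density of $(A,Y)$ for the pair $(N_{u(t)},P_{f,\Phi_{f_0}(t)})$, taken with respect to its law for the pair $(N_o,P_{f,o})$. By (S7), an observation in cube $\iota$ has density $q_{j_\iota\delta}$ under either hypothesis.

On $[-2w,2w]$, equation (S5) gives

$$
V_{f_0}(\varphi)=V_{f_0}(0)+\int_0^\varphi\{F_{f_0}(0)-c_0w^{\alpha-1}\psi\}\,e'(\psi)\,d\psi.\tag{S9}
$$

The right side is entire, and its derivative is bounded by a constant on the complex disk of radius $3w$. Hence $\Phi_{f_0}$ extends holomorphically to a neighborhood of the disk $|\zeta|\le2w$, with $|\Phi_{f_0}(\zeta)-\Phi_{f_0}(0)|\le Cw$ on the disk.

The corresponding extension $q_\zeta$ integrates to one and satisfies $\operatorname{Re}q_\zeta\ge1/2$ and $|\operatorname{Im}q_\zeta|\le Cw$. It follows that $|q_\zeta|\le\operatorname{Re}q_\zeta+(\operatorname{Im}q_\zeta)^2$, so

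$$
\|q_\zeta^{\otimes N}\|_1\le(1+Cw^2)^N,\qquad N\ge0.
$$

A $k$th finite difference with step $\delta$ is the integral of the $k$th derivative over a cube of volume $\delta^k$. Cauchy's formula on circles of radius $w$ centered in $[0,w]$ therefore gives

$$
\Big\|\sum_{j=0}^k(-1)^j\binom kj\,q_{j\delta}^{\otimes N}\Big\|_1\le\frac{\delta^kk!}{w^k}(1+Cw^2)^N\le(1+Cw^2)^N.\tag{S10}
$$

*Total variation.* Condition on the covariates, whose law is the same under both hypotheses. Under each prior, the observations in different cubes are independent. If cube $\iota$ contains $n_\iota$ observations, (S10) bounds the total variation distance between its two mixtures by $2^{-k}(1+Cw^2)^{n_\iota}$. The count $n_\iota$ is binomial with parameters $n$ and $1/J$. Summing over the cubes and taking expectations gives

$$
\mathrm{TV}\le J\,2^{-k}\exp(Cnw^2/J)\le C/n.
$$

The risk is therefore at least $\Delta/4$ for large $n$. Finally,

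$$
\Delta=c_1c_0\,r_n^{1+\alpha}\,k^{-3-(1+\alpha)sp/(2s+p)}\ge c\,r_n^{1+\alpha}(\log n)^{-3-2s}.
$$

This completes the proof of Theorem 5.2. ∎

### S.3.4 Proof of Theorem 5.4

We use the second-moment method (Ingster and Suslina, 2003). Let $h=n^{-2/(4s+p)}$ and $w=c_3h^s$ for a small constant $c_3$. Take independent uniform variables $\vartheta_\iota$ on $[0,2\pi]$, indexed by $\iota\in\mathbb Z^p$, and define

$$
T(x)=w\cos\Big[\sum_\iota\vartheta_\iota\prod_{i=1}^p\eta\{4(x_i/h-\iota_i)\}\Big].
$$

At each $x$, one of the products equals one, so the phase is uniform modulo $2\pi$. The law of $T(x)$ is thus symmetric, has variance $w^2/2$, and does not depend on $x$.

The pair $(N_{u(T(x))},P_{f_0,\Phi_{f_0}(T(x))})$ has zero effect by (S6). Derivatives of $T$ of order $l$ are bounded by $Cwh^{-l}$, and $|\Phi_{f_0}^{(l)}|\le C_lw^{1-l}$ for $l\ge1$. By the chain rule and (S3), the pair lies in $\mathcal P_\alpha$ for small $c_3$.

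Its average over the prior is $(N_o,P_{f_0,\bar v})$, where $\bar v=\mathrm E\,\Phi_{f_0}(T)$ does not depend on $x$. This average is the alternative hypothesis. By (S4), the gradient of its treated risk at $o$ is $V_{f_0}(0)-\mathrm E\,V_{f_0}(\arctan T)$. This vector has norm at most $Cw$, so strong convexity places the treated mean in $K$. By (S9) and symmetry, its second coordinate is

$$
c_0w^{\alpha-1}\,\mathrm E\int_0^{\arctan T}\psi\cos\psi\,d\psi\ge c\,w^{1+\alpha}.
$$

The gradient is $\Lambda$-Lipschitz. The alternative therefore lies in $\mathcal P_\alpha$ and has a constant effect of magnitude at least $cw^{1+\alpha}/\Lambda$.

Let $1+\Xi$ be the likelihood ratio of one observation under the random null with respect to the alternative $\bar P$. Then $|\Xi|\le Cw$, and $\Xi$ has prior mean zero at every observation. With $\Xi'$ an independent copy, the $\chi^2$ divergence between the sample laws satisfies

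$$
1+\chi^2=\mathrm E\Big(1+\int\Xi\,\Xi'\,d\bar P\Big)^n\le\mathrm E\exp\Big(n\int\Xi\,\Xi'\,d\bar P\Big).
$$

Split the integral over the cubes $h\iota+[-h/2,h/2]^p$. This gives $O(h^{-p})$ centered terms, each bounded by $Ch^pw^2$. The term for $\iota$ involves only phases whose indices are within sup-distance one of $\iota$. Terms with the same residue of $\iota$ modulo three are therefore independent.

Hölder's inequality over the $3^p$ residue classes and Hoeffding's lemma give

$$
1+\chi^2\le\exp(Cn^2h^pw^4)=\exp(Cc_3^4).
$$

For small $c_3$, the total variation distance is at most $1/2$. The risk is thus at least $cw^{1+\alpha}$, which is the stated bound. ∎

## S.4 Proof of Theorem 6.1

Assumption 2.1 holds with $D=N-3$. Since $\mathbb T_4$ is a building, the case $N=4$ follows from Theorems 5.1 and 5.2. Let $N\ge5$.

*The distance formula.* We use Theorems 2.3–2.5 of Owen and Provan (2011), with the decomposition along common edges described in Barden et al. (2018, Section 2). For fully resolved trees $u$ and $y$,

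$$
d^2(u,y)=\sum_{e\text{ common}}(u_e-y_e)^2+\sum_i(|u_{A_i}|+|y_{B_i}|)^2.\tag{S11}
$$

Here $(A_i)$ and $(B_i)$ partition the remaining edges of $u$ and $y$ into nonempty sets. Their conditions (P1)–(P3) specify which partitions describe the geodesic. These conditions involve only the two topologies and the signs of the finitely many differences

$$
|u_A|/|u_{A'}|-|y_B|/|y_{B'}|,\tag{S12}
$$

where $A,A'$ are disjoint and nonempty, and so are $B,B'$.

*The wedge.* Choose two interior edges of $o$ that share a vertex. By the decomposition along common edges, the trees compatible with the other $N-5$ edges of $o$ form an isometric copy of $\mathbb T_5\times[0,\infty)^{N-5}$. In $\mathbb T_5$, the direction of $o$ lies inside an edge of the Petersen graph.

Extend this edge at one end to a path of three edges. The Petersen graph has girth five, so any other simple route between two points of the path has length at least $5\pi/2-3\pi/2=\pi$. The cone over the path therefore has the metric (2.1). Measuring angles from the direction of $o$ gives $\varphi_-<0<\varphi_+$. The radius $\rho_0$ is the Euclidean norm of the two chosen edge lengths, so $3\kappa<\rho_0<R$. This verifies Assumption 2.3 and proves (5.2).

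*The lower bound for bounded densities.* Take $\alpha=1$ in Section S.3. The components supported in $K$ have Lebesgue densities at most $3/\{2\,\mathrm{vol}(K)\}$. The measure $\nu_f$ is supported away from $K$ and has density at most $C\sup f\le2Cc_0$. For small $c_0$, all laws used in the proof of Theorem 5.2 therefore belong to $\mathcal P_{\rm dens}$.

*The upper bound for bounded densities.* By Theorem 5.1, it suffices to verify (3.1) with $\alpha=1$ and a constant that is uniform over $\mathcal P_{\rm dens}$.

Fix $u,v\in U$. Call a fully resolved tree $y$ regular if none of the differences (S12) vanishes as the first tree moves along the segment $[u,v]$. For regular $y$, a single formula (S11) holds in a neighborhood of the segment. Every edge of a tree in $U$ is longer than $\kappa$, so this formula has uniformly bounded third derivatives in the first tree. Hence

$$
\|\nabla^2\ell_u(y)-\nabla^2\ell_v(y)\|\le C|u-v|.
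$$

If $y$ is not regular, some ratio $|y_B|/|y_{B'}|$ lies in one of finitely many fixed intervals of length at most $C|u-v|$. Fix the orthant of $y$ and its coordinates outside $B$. Since $B$ and $B'$ are disjoint, $y_B$ then lies in a spherical shell of bounded radius and thickness at most $C|u-v|$. The nonregular trees thus have probability at most $C\bar f|u-v|$.

Taking $v=u$ shows that $\nabla^2\ell_u(Y)$ exists almost surely for each $u$. By Lemma S1 and dominated convergence, $\nabla^2Q(u)=\mathrm E\,\nabla^2\ell_u(Y)$, and the integrand has norm at most $\Lambda$. Separating regular and nonregular trees gives

$$
\|\nabla^2Q(u)-\nabla^2Q(v)\|\le C(1+\Lambda\bar f)|u-v|.
$$

Thus $\mathcal P_{\rm dens}\subset\mathcal P_1$ for a sufficiently large $L_H$, and the upper bound follows. Comparing the exponents of $r_n^2$ and $\omega_n$ gives the final assertions of the theorem. ∎
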